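# Treewidth Lower Bounds for Graphical Games of Incomplete Information

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constraint satisfaction algorithms find an ε-Bayes-Nash equilibrium of a graphical game by discretizing strategies and searching. On a fixed graph they take time polynomial in the input length and 1/ε. We ask how small the exponent of this polynomial can be for any algorithm. Assume that End-of-Line with circuits of size $N$ requires time $2^{\Omega(N)}$. For the two-action party game, we show that the best exponent is $\Theta(w)$ on every planar graph of large treewidth $w$, and that it is bounded on a class of graphs exactly when treewidth is bounded. With three actions, it is at least $w/\mathrm{polylog}\,w$ on every graph of large treewidth. Under the usual, weaker exponential time hypothesis for PPAD, we obtain a nearly tight bound for the family of grids.

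**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms]; I.2 [Artificial Intelligence]

**General Terms:** Theory, Economics

**Keywords:** graphical games, Bayes-Nash equilibrium, treewidth, PPAD

## 1. INTRODUCTION

In a graphical game [14], each player's payoff depends on the actions in its neighborhood. Under incomplete information it also depends on a private type. Singh, Soni and Wellman [24] computed approximate Bayes-Nash equilibria (BNE) of such games on trees. Their algorithm PureProp [25] handles arbitrary graphs by turning the discretized game into a constraint satisfaction problem (CSP). They tested it on the *party game*, on grids and other graphs, and observed running times linear in the number of players. On a fixed graph of treewidth $w$, a CSP for the party game can be solved in time $(1/\epsilon)^{O(w)}$. This CSP is special, since it always has a solution and comes from monotone best responses to linear payoffs. One might hope that the exponent need not depend on $w$.

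Earlier lower bounds do not address this hope. Grohe [11] and Marx [18] showed, under complexity assumptions, that treewidth governs general binary CSPs. Marx's bound on the exponent is $\Omega(w/\log w)$ for every graph; see also [5]. Width-based algorithms and lower bounds are known for pure equilibria of complete information games [7, 16]. These lower bounds all concern instances that may have no solution. For equilibria that always exist, PPAD-hardness is known at bounded degree [6], at constant accuracy [8, 22], and on trees at high accuracy [9], but the number of players grows with the instance. The two-player Bayesian hardness result of [22] lies outside the model of independent private types. Coarser discretizations [19] reduce the base of the running time and leave its exponent unchanged.

In this paper we assume that End-of-Line requires time exponential in its circuit size. For every fixed graph of sufficiently large treewidth $w$, we show that the exponent is (1) $\Theta(w)$ with two actions, if the graph is planar or excludes a fixed minor, (2) at least $w/\mathrm{polylog}\,w$ with three actions, and (3) $\Omega(w/\log w)$ with a constant number of actions, if the degree is bounded. The last bound matches Marx's bound for unrestricted CSPs. We also show that (4) the two-action exponent is bounded on a class of graphs if and only if treewidth is. Our two-action instances have step densities with values in $[1/2,3/2]$ and $\mathrm{poly}(1/\epsilon)$ steps. For grids we prove a slightly weaker bound under the standard hypothesis of [1].

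The main difficulty is that a few probabilities must store many bits each, and in equilibrium all of them may lie between codewords at once. The usual remedy averages over shifted copies of the computation [6]. It needs more copies than there are registers, which would destroy the bound. We use two registers per vertex and three numbers shared along a spanning tree. The construction borrows Bennett's reversible computation [2], the reversed flow around a path of Hirsch, Papadimitriou and Vavasis [13], and Rubinstein's locally computable line and two-register embedding [23]. To implement it with players, we use Kolmogorov's staggered grids [15] together with a median, a device also used in [17].

Section 2 gives the model, Section 3 the reduction, and Section 4 the lower bounds.

## 2. GAMES, CIRCUITS AND GRAPHS

### 2.1 Party Games

Let $G$ be a graph on $n$ players. In a *$d$-action party game*, player $i$ chooses an attendance level $a_i\in\{0,\dots,D\}$, where $D=d-1$. Its type is a cost $t_i\in[0,1]$, drawn independently from a step density. Its payoff is

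$$u_i(\mathbf a\mid t_i)=\sum_{\ell=1}^{a_i}\Big(b_{i\ell}+\sum_{j\sim i}\sum_{m=1}^{a_j}W_{i\ell,jm}-t_i\Big).$$

The coefficients are rationals in $[-2,2]$. Each density is listed by its rational breakpoints and values. We write $L$ for the input length and $\rho$ for the largest density value. For $d=2$ this is the party game of [24, 25], with $b_{i1}$ serving as a shift of the type interval.

Given a strategy profile, put

$$p_{jm}=\Pr[a_j\ge m],\qquad \theta_{i\ell}=b_{i\ell}+\sum_{j\sim i}\sum_m W_{i\ell,jm}\,p_{jm}.$$

Action $a$ earns type $t$ the expected payoff $\sum_{\ell\le a}(\theta_{i\ell}-t)$. Up to ties, the best response has $a_i\ge\ell$ exactly when

$$t<\max_{a'\ge\ell}\ \min_{a<\ell}\ \mathrm{mean}(\theta_{i,a+1},\dots,\theta_{i,a'}).\tag{1}$$

These are therefore single crossing games with monotone threshold best responses, as in [25].

A profile is an *ε-BNE* if no type of any player gains more than ε by deviating. An algorithm may output thresholds, or any other description from which the $p_{jm}$ can be computed in polynomial time.

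### 2.2 The Exponent of a Graph

Let $e_d(G)$ be the infimum of those $e$ for which some algorithm finds an ε-BNE of every $d$-action party game on $G$ in time $O((L\rho/\epsilon)^e)$. The algorithm and the hidden constant may depend on $G$ and $d$.

The following upper bound is a routine combination of discretization [25], tree decompositions [7] and partial sums [20].

**Lemma 1** *If $G$ has treewidth $w\ge1$, then $e_d(G)=O(dw)$.*

**Proof** By (1), the best-response probabilities $R_i(\theta_i)$ are $\rho$-Lipschitz in $\theta_i$. Brouwer's theorem gives an exact BNE.

Give each player a variable $\hat\theta_i\in(\tau\mathbb Z)^D$ with entries of size $O(nd)$. Round each neighbor's contribution $W_{ij}R_j(\hat\theta_j)$ to the same grid. Require $\hat\theta_i$ to be within $\sigma$ of $b_i$ plus the sum of these contributions. For a suitable $\sigma=O(nd\rho\tau)$, rounding an exact BNE gives a solution. Conversely, best responding to the $\hat\theta_i$ of any solution gives an $O(d\sigma)$-BNE.

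Choose $\tau$ so that this error is at most ε. Run dynamic programming on a tree decomposition, recording $\hat\theta_i$ and a partial sum of contributions for each player in a bag. There are $(nd\rho/\epsilon)^{O(dw)}$ states per bag. □

### 2.3 End-of-Line

An End-of-Line instance consists of Boolean circuits $S,P$ of fan-in two, acting on strings of a common length, with $P(0)=0\ne S(0)$. A solution is a string $u$ with $P(S(u))\ne u$, or a string $v\neq0$ with $S(P(v))\ne v$. The size $N$ counts inputs, outputs and gates.

- **Hypothesis A.** For some $\lambda>0$, End-of-Line has no $O(2^{\lambda N})$-time algorithm.
- **Hypothesis B.** For every $\gamma>0$, End-of-Line has no $2^{O(N^{1-\gamma})}$-time algorithm.

The exponential time hypothesis for PPAD [1, 23] asserts a $2^{\tilde\Omega(N)}$ bound and implies B. Hypothesis A is stronger than that assertion, and is the direct analogue of the exponential time hypothesis for 3-SAT. Our results for fixed graphs use A.

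### 2.4 Facts About Graphs

A *layout* of a graph $H$ in a graph $\Gamma$ maps vertices to vertices, and edges to paths (possibly trivial) between the images of their ends. Its *load* is the largest number of vertices and edges of $H$ that use one vertex of $\Gamma$. We write $G^{[D]}$ for the graph obtained by replacing each vertex of $G$ with $D$ nonadjacent copies, and each edge with a complete bipartite graph.

**(G1)** Let $H$ have bounded degree and $O(N)$ vertices. It has a layout of load $O(N/g+1)$ in the $g\times g$ grid: spread its vertices evenly along the diagonal, and route each edge along a row and a column (compare [5]).

If $\Gamma$ is fixed with treewidth $w\ge2$, and $N$ is large enough, a layout of load $O(N\log w/w)$ can be found in polynomial time. This follows from Marx's embedding theorem [18]. It finds any graph with $m\ge m_0(\Gamma)$ edges and no isolated vertices as a minor of $\Gamma$ with each vertex replaced by a clique of size $O(m\log w/w)$. We route each edge through the branch sets of its two ends.

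**(G2)** Let $g(G)$ be the side of the largest square grid minor of $G$. It tends to infinity with the treewidth $w$. It is $\Omega(w)$ for planar graphs [21] and for graphs excluding any fixed minor [10].

**(G3)** There is a constant $C$ such that, if $G$ has sufficiently large treewidth $w$, every graph with at most $w/\log^Cw$ vertices and edges is a minor of $G^{[2]}$.

This combines two results. The proof of Theorem 1.1 in [12], building on [3], finds two families of paths in $G$, each vertex-disjoint. The first has $h\ge w/\mathrm{polylog}\,w$ paths. Each path of the second joins two paths of the first, and the resulting multigraph has degree $O(\log^2h)$ and edge expansion $\Omega(1)$. Place the first family on the first copies of the vertices, and the interiors of the second family on the second copies. This exhibits the expander as a minor of $G^{[2]}$. Deleting parallel edges leaves expansion $\Omega(1/\log^2h)$.

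By [4], for an absolute constant $c$, an $h$-vertex graph of degree at most $\Delta$ and expansion $\alpha<1$ contains as a minor every graph with at most $h(\alpha/\Delta)^c/(c\log h)$ vertices and edges. This gives (G3).

## 3. THE REDUCTION

Fix a connected graph $\Gamma$ with $k$ vertices, maximum degree $\Delta$, and a spanning tree with root $o$. We turn an End-of-Line instance into a discrete problem on $\Gamma$, then a system of real equations, then a network of monotone functions, and finally a game. Distances are in the maximum norm.

### 3.1 Local Lines

A *configuration* $c$ gives each vertex $i$ of $\Gamma$ a symbol $c_i\in\{0,\dots,M-1\}$. A *local line* consists of one constraint per vertex and two maps, $\mathrm{next}$ and $\mathrm{prev}$, on configurations. The constraint at $i$ and the symbols $\mathrm{next}(c)_i$ and $\mathrm{prev}(c)_i$ depend only on the symbols at $i$ and its neighbors. A configuration is *valid* if it satisfies all constraints. We require:

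- **(L1)** For valid $c$, $\mathrm{prev}(\mathrm{next}(c))=\mathrm{next}(\mathrm{prev}(c))=c$.
- **(L2)** The configurations $0$ and $\mathrm{next}(0)$ are valid, and $\mathrm{prev}(0)$ is not. The only valid $c$ with $c_o=0$ is $0$.

It follows that $\mathrm{next}(c)\ne0$ for valid $c$. An *end* is a valid $c\ne0$ for which $\mathrm{next}(c)$ or $\mathrm{prev}(c)$ is invalid.

Given an End-of-Line instance, introduce memory strings $u,v$ and one memory bit per gate. Circuit $S$ reads $u$ and feeds $v$, and circuit $P$ reads $v$ and feeds $u$. Add to $P$ gates computing the OR of $v$, which we call the *flag*. Reduce all fan-outs to two with copy gates. Each memory bit $b$ now has a *defining function* $f_b$ of at most two other bits.

Let $H$ be the graph of these dependencies, with $u_j$ and $v_j$ identified for each $j$. It has bounded degree and $O(N)$ vertices.

**Lemma 2** *From a layout of $H$ in $\Gamma$ with load $q$, one can construct a local line with $k\le M\le(2^qk)^{O(1)}$, each of whose ends yields an End-of-Line solution.*

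**Proof** Store each bit at its image in $\Gamma$. Replace each wire by copy gates along its path, and forward the flag to $o$ in the same way. Each vertex now holds $O(q)$ bits, and each $f_b$ reads only bits at the same or adjacent vertices.

To *toggle* $b$ is to replace it by $b\oplus f_b$. Consider the following cyclic program, in which each toggle is one step.

1. Toggle the gates of $S$ in topological order, then the bits of $v$, then the gates of $P$ in topological order.
2. Do nothing for one step, called the *pivot*.
3. Toggle the gates of $S$ in reverse order, then the bits of $u$, then the gates of $P$ in reverse order.
4. Swap $u$ and $v$.

At each time, every bit has one of the statuses *free*, *blank* and *set*. Initially $u$ is free and all other bits are blank. A toggle in part 1 changes blank to set. The pivot makes $u$ set and $v$ free. A toggle in part 3 changes set to blank. The swap restores the initial statuses.

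A vertex's symbol consists of its bits and a program counter. Its constraint requires that the counter is in range and equals those of its neighbors, that blank bits are $0$, and that set bits satisfy $b=f_b$. Under $\mathrm{next}$, each vertex performs its part of the step named by its own counter and advances the counter cyclically. Under $\mathrm{prev}$, it undoes the preceding step. Symbols with counters out of range are left unchanged. Every step is an involution on memory, so (L1) holds.

No bit is toggled while a bit that reads it is set. Hence every step other than the pivot is a bijection between the valid configurations before and after it.

A valid configuration just before the pivot is determined by $u$, and its successor is valid exactly when $P(S(u))=u$. A valid configuration just after the pivot is determined by $v$, and its predecessor is valid exactly when $S(P(v))=v$.

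Let $c^0$ be the valid configuration just after the pivot with $v=0$. Its successor is valid and its predecessor is not. The counter and flag at $o$ distinguish it from all other valid configurations. Rename the symbols at each vertex so that $c^0=0$. Then (L2) holds, and every end contains a solution. □

By widening the counter, we may assume that $M$ exceeds any given constant.

### 3.2 Rule Systems

A *rule system* is a set of real variables, each ranging over an interval. Each variable $z$ has a *rule* $f_z$, a function of some of the variables with values in the range of $z$. Rules may be discontinuous. An assignment is an *η-solution* if every variable satisfies

$$\inf_U f_z-\eta\ \le\ z\ \le\ \sup_U f_z+\eta,\tag{2}$$

where $U$ is the set of assignments within distance η of the given one.

#### 3.2.1 The construction

Given a local line, set $\delta=M^{-2}$ and $\eta=M^{-6}$. Each vertex has two *registers* $X_i,Y_i\in[0,M-1]$. There are also a *residual* $r\in[0,1]$ and a *phase* $\pi=(h,\beta)$ in the rectangle $[0,1]\times[-3,3]$.

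Let $Q$ be the boundary of the rectangle, oriented upward along the left side $h=0$. To obtain $\mathrm{rot}_s(\pi)$, project $\pi$ onto $Q$ from the center and move a signed arc length $s$ along $Q$. The center itself is projected arbitrarily. Near $Q$, this map is $O(1)$-Lipschitz in $(\pi,s)$. For $|s|\le1$, it moves each point of $Q$ by at least $|s|/2$.

Write $[X]$ for coordinatewise rounding to the nearest integer, with ties rounded up. Define two targets for $(X,Y)$:

$$T^+=\big([X],\ (1-h)[X]+h\,\mathrm{next}([X])\big),$$

$$T^-=\big((1-h)[Y]+h\,\mathrm{prev}([Y]),\ [Y]\big).$$

Following $T^+$ on the upper half of $Q$ and $T^-$ on the lower half advances both registers by one step per lap.

The *defect* $E_i$ is the largest of the following quantities, truncated at $1$:

- **(E0)** $\mathrm{dist}(\pi,Q)$.
- **(E+)** If $\beta\ge-1$: the distance from $(X_i,Y_i)$ to $T_i^+$, and the indicator that $[X]$ violates the constraint at $i$.
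- **(E−)** If $\beta\le1$: the distance from $(X_i,Y_i)$ to $T_i^-$, the indicator that $[Y]$ violates the constraint at $i$, and, for $i=o$, the indicator that $[Y_o]=0$.

The rules are as follows.

- **Registers.** If $r\ge2\delta$, the rule for $(X_i,Y_i)$ is $(0,0)$. Otherwise it is $T_i^+$ when $\beta\ge0$ and $T_i^-$ when $\beta<0$.
- **Phase.** If $r\ge3\delta$, or if both $Y_o<1/2$ and $\beta\le2$, the rule is the *reset* value $(0,3)$. Otherwise it is $\mathrm{rot}_s(\pi)$, where $s=(\delta-r)/(4\delta)\in(-1/2,1/4]$.
- **Residual.** Each vertex $i$ has a variable whose rule is the maximum of $E_i$ and the corresponding variables of its children. The variable at the root is $r$.

The variables $\pi$ and $r$ are stored at $o$. Every other vertex copies them from its parent and uses its own copies in its rules. Thus each vertex has $O(1)$ variables, and each rule reads $O(\Delta)$ variables at the same or adjacent vertices.

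Put $\eta_0=\eta/(3k)$. In an $\eta_0$-solution, each step along the tree adds an error of at most $2\eta_0$. We can therefore eliminate the copies. With $U$ the η-neighborhood of $(X,Y,\pi,r)$, the register and phase rules satisfy (2), and

$$\max_i\inf_UE_i-\eta\ \le\ r\ \le\ \max_i\sup_UE_i+\eta.\tag{3}$$

#### 3.2.2 Solutions lie at ends

The phase turns forward when $r<\delta$ and backward when $r>\delta$, so a rotating phase can rest only when $r$ is close to δ. We will see that away from the ends the registers then match their targets so closely that $r$ is much smaller than δ. The reset removes the solution that would otherwise appear at the start of the line.

**Lemma 3** *For $M$ larger than an absolute constant, in every $\eta_0$-solution either $[X]$ or $[Y]$ is an end.*

**Proof** Suppose neither is an end. All implied constants below are absolute.

*Step 1: If $\|X\|\le1/4$, $h\le\eta$ and $\beta\ge3/2$, then $r=O(M\eta)$.*

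Throughout $U$ we have $[X]=0$ and $T^+=O(M\eta)$, and the register rule gives $T^+$ or $0$. Hence $(X,Y)=O(M\eta)$. Clause (E−) is inactive and $0$ is valid, so every defect is $O(M\eta)$ on $U$. Now apply (3).

*Step 2: The registers are close to a target.*

If $r>4\delta$, the register and phase rules are constant on $U$. Then $(X,Y)$ is within η of $0$ and π is within η of $(0,3)$, contradicting Step 1.

So $r\le4\delta$. By (3), each $E_i$ is at most $5\delta$ somewhere in $U$. In particular, $\mathrm{dist}(\pi,Q)=O(\delta)$.

If $\beta\ge0$, clause (E+) is active throughout $U$. Each $X_i$ is then within $6\delta$ of an integer, so $c=[X]$ is constant on $U$. It is valid, and $(X,Y)=T^++O(\delta)$. Since $c$ is not an end, $\mathrm{next}(c)$ is valid; for $c=0$ this is (L2).

If $\beta<0$, the same argument with (E−) shows that $c=[Y]$ is constant on $U$, valid and nonzero. Moreover $(X,Y)=T^-+O(\delta)$, and $\mathrm{prev}(c)$ is valid.

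*Step 3: The two targets agree on the vertical sides.*

Suppose $|\beta|\le5/2$. Then $\mu=\min(h,1-h)$ equals $\mathrm{dist}(\pi,Q)$. Define

$$(x,y)=\begin{cases}(c,c)&h<1/2,\\(c,\mathrm{next}(c))&h>1/2,\ \beta\ge0,\\(\mathrm{prev}(c),c)&h>1/2,\ \beta<0.\end{cases}$$

Both $x$ and $y$ are valid. When $h>1/2$, (L1) gives $y=\mathrm{next}(x)$ and $x=\mathrm{prev}(y)$. By Step 2, $(X,Y)=(x,y)+O(M\delta)$. Therefore, throughout $U$,

$$[X]=x,\qquad[Y]=y,\qquad T^\pm=(x,y)+O(M(\mu+\eta)).\tag{4}$$

*Step 4: The reset is not used anywhere in $U$.*

Otherwise one of two cases holds:

- (i) $r\ge3\delta-\eta$.
- (ii) $Y_o<1/2+\eta$ and $\beta\le2+\eta$.

In case (i) the register rule is zero on $U$, so all registers are at most η. Thus $Y_o<3/4$ in both cases. This forces $\beta\ge0$, because for $\beta<0$ Step 2 and (L2) give $Y_o\ge1-O(\delta)$.

We claim that $c=0$ and $h=O(\delta)$. In case (i), $c=[X]=0$ and $Y_o=h\,\mathrm{next}(0)_o+O(\delta)$, where $\mathrm{next}(0)_o\ge1$. In case (ii), Step 3 gives $y_o=0$, and so $y=0$. Since $0$ is not the successor of a valid configuration, $h<1/2$ and $c=0$. This proves the claim.

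It follows that $Y_o<1/2$ throughout $U$. If $\beta<2-\eta$, the reset would be used throughout $U$, giving $\beta\ge3-\eta$. Hence $\beta\ge2-\eta$.

Wherever the rotation is used in $U$, it lands on the left side of $Q$. In case (i), it moves backward by between $1/4$ and $1/2$ from a point within $O(\delta)$ of $\{0\}\times[2,3]$. In case (ii), it moves by at most $1/2$ from a point within $O(\delta)$ of $(0,2)$. The reset value is also on the left side. So $h\le\eta$, and Step 1 gives $r=O(M\eta)$.

This excludes case (i). In case (ii) it gives $s\ge1/5$ on $U$. Both branches of the phase rule then have height at least $2.1$, contradicting $\beta\le2+\eta$.

*Step 5: The rotation cannot rest.*

On $U$ the phase rule is now the rotation, which is $O(1/\delta)$-Lipschitz in $(\pi,r)$. Thus $\pi=\mathrm{rot}_s(\pi)+O(\eta/\delta)$. Consequently

$$\mathrm{dist}(\pi,Q)=O(\eta/\delta),\qquad |s|=O(\eta/\delta),\qquad r=\delta+O(\eta).$$

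In particular, the register rule is $T^+$ or $T^-$ throughout $U$.

If $|\beta|\ge3/2$, only one target and its own defect clause are active on $U$. That target varies by $O(M\eta)$ over $U$, so the registers are within $O(M\eta)$ of it. The indicators vanish by Step 2.

If $|\beta|<3/2$, apply (4) with $\mu=O(\eta/\delta)$. Both targets, and hence the registers, equal $(x,y)+O(M\eta/\delta)$. We have $y\ne0$, since otherwise the reset would be used. So the indicators vanish here as well.

In either case every defect is $O(M\eta/\delta)=O(M^{-3})$ on $U$. By (3), $r=O(M^{-3})$. This contradicts $r=M^{-2}+O(\eta)$. □

### 3.3 Cost Networks

A *cost network* is a loopless directed graph of in-degree at most two. Each arc has a weight in $[-2,2]$. Each node $v$ has a bias $b_v\in[-1,1]$ and the distribution function $F_v$ of a step density on $[0,1]$ with values in $[1/2,3/2]$. A *ξ-solution* assigns values $z_v\in[0,1]$ with

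$$\Big|z_v-F_v\Big(b_v+\sum_{u\to v}W_{vu}z_u\Big)\Big|\le\xi.$$

A node with the uniform density is *linear*. It computes an affine function truncated to $[0,1]$. Linear nodes can copy values and form convex combinations. They can also compute $\max(x-y,0)$, and hence maxima, minima and medians. If arcs are replaced by chains of at most $j$ copy nodes, a ξ-solution of the new network restricts to a $(1+6j)\xi$-solution of the old one.

**Lemma 4** *Let $f:[0,1]\to[0,1]$ be piecewise linear and Λ-Lipschitz, with $\Lambda\ge1$. Given a node $x$, one can add four nodes, including a node $z$, such that $|z-f(x)|\le16\Lambda\xi$ in every ξ-solution.*

**Proof** Let $\kappa=1/(4\Lambda)$, and let $l$ be the affine function that agrees with $f$ at $0$ and $1$. Then $F(x)=x+\kappa(f(x)-l(x))$ is an admissible distribution function. Add a node $p=F(x)$ and three linear nodes

$$p'=p-x+\kappa\,l(x),\qquad z=(1-\kappa)z'+p',\qquad z'=z.$$

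We have $|p'-\kappa f(x)|\le2\xi$. Truncation is 1-Lipschitz and fixes $(1-\kappa)z+\kappa f(x)$, so $z$ is within $4\xi$ of this number. Hence $\kappa|z-f(x)|\le4\xi$. □

**Lemma 5** *Let $f:[0,1]^m\to[0,1]$ be any function and $K$ a positive integer. There is a gadget with $O_m(1)$ nodes, inputs $\mathbf x$ and output $z$, with the following property. In every ξ-solution, $z$ is within $O_m(K^m\xi)$ of the interval spanned by the values of $f$ within distance $1/K$ of $\mathbf x$. The gadget's densities have $O_m(K^m)$ steps and are computed from the values of $f$ on the $1/K$-grid.*

**Proof** Cut each interval $[j/K,(j+1)/K]$ into $2m+1$ equal parts. For $\nu=0,\dots,2m$, let $\phi_\nu$ start at $0$, rise linearly by $1/K$ on part ν of each interval, and stay constant elsewhere. Then $|\phi_\nu(x)-x|\le1/K$. For each $x$, the value $\phi_\nu(x)$ is a multiple of $1/K$ for all but at most one ν. Hence, for at least $m+1$ values of ν, the point $(\phi_\nu(x_1),\dots,\phi_\nu(x_m))$ is a grid point within $1/K$ of $\mathbf x$.

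The convex combination

$$\alpha(\mathbf y)=\frac{K}{(K+1)^m-1}\sum_{j=1}^m(K+1)^{j-1}y_j$$

maps the grid points to distinct, equally spaced numbers. Interpolation gives a piecewise linear, $(K+1)^m$-Lipschitz function $\tilde f$ with $\tilde f\circ\alpha=f$ on the grid.

Let $z$ be the median of the $2m+1$ numbers $\tilde f(\alpha(\phi_\nu(x_1),\dots,\phi_\nu(x_m)))$. A majority of them lie in the stated interval, so the median does too.

Implement $\phi_\nu$ and $\tilde f$ by Lemma 4, and the rest by linear nodes. Every operation other than $\tilde f$ is $O_m(1)$-Lipschitz, and $\tilde f$ occurs once on each path through the computation. The total error is therefore $O_m(K^m\xi)$. □

**Lemma 6** *From a layout of $H$ in $\Gamma$ with load $q$, one can construct a cost network and a tolerance ξ such that every ξ-solution yields an End-of-Line solution. The network is a simple graph of maximum total degree three. It has $O_\Delta(1)$ nodes at each vertex of $\Gamma$, and its arcs join nodes at equal or adjacent vertices. Its description length, its construction time and $1/\xi$ are $(2^qk)^{O_\Delta(1)}$.*

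**Proof** Take the rule system for the local line of Lemma 2, and rescale its variables to $[0,1]$. Each range had length at most $M$. Apply Lemma 5 to each rule with $K=\lceil M/\eta_0\rceil$, and let the gadget's output node represent the variable. The rules take rational values on the grid and can be evaluated in time $\mathrm{poly}(M)$.

For a suitable $\xi=M^{-O_\Delta(1)}$, every ξ-solution gives an $\eta_0$-solution. Lemmas 3 and 2 then give an End-of-Line solution. Finally, reduce degrees with trees of copy nodes, and subdivide arcs to make the graph simple. This changes ξ by a factor $O_\Delta(1)$. □

### 3.4 From Networks to Games

**Lemma 7** *Suppose a simple cost network of maximum total degree three is given as a minor of $G^{[D]}$, where $G$ has $n$ vertices. In polynomial time one can construct a $(D+1)$-action party game on $G$, and $\epsilon=\Omega_D(\xi^2/n^2)$, such that every ε-BNE yields a ξ-solution. The densities are at most $15D$. For $D=1$ they lie in $[1/2,3/2]$.*

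**Proof** A minor of maximum degree three is a topological minor. Subdivide the arcs with copy nodes accordingly, and add isolated nodes at the unused vertices. The nodes are now the pairs $(i,\ell)$ with $i\in V(G)$ and $1\le\ell\le D$. It suffices to find a $\xi/(7Dn)$-solution of this network.

For any strategy profile put $z_{i\ell}=Dp_{i\ell}-(D-\ell)$. Let $y_{i\ell}$ be the affine input of node $(i,\ell)$ at these values. Since $|z_{jm}|\le D$, we have $|y_{i\ell}|\le5D$.

For $D=1$, let $\psi_1$ be the identity. For $D>1$, let

$$\psi_\ell(y)=\frac{D-\ell}{D}+\frac{y+5D}{10D^2},$$

which maps $[-5D,5D]$ onto $[(D-\ell)/D,(D-\ell+1)/D]$. Choose the payoff coefficients so that $\theta_{i\ell}=\psi_\ell(y_{i\ell})$. They lie in $[-2,2]$. To draw $t_i$, choose $\ell$ uniformly, sample from $F_{i\ell}$, and apply $\psi_\ell$. This gives the stated density bounds.

In every profile $\theta_{i1}\ge\dots\ge\theta_{iD}$. Up to ties, the best response therefore has $a_i\ge\ell$ exactly when $t_i<\theta_{i\ell}$. This event has probability

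$$\frac{D-\ell+F_{i\ell}(y_{i\ell})}{D}.$$

Types within $\sqrt\epsilon$ of some $\theta_{i\ell}$ have total probability at most $2D\rho\sqrt\epsilon$. Any other type loses at least $\sqrt\epsilon$ by choosing a wrong action, so in an ε-BNE it does so with probability at most $\sqrt\epsilon$. Hence $|z_{i\ell}-F_{i\ell}(y_{i\ell})|=O_D(\sqrt\epsilon)$. Truncating the $z_{i\ell}$ to $[0,1]$ gives an $O_D(\sqrt\epsilon)$-solution, as required. □

## 4. LOWER BOUNDS

### 4.1 Two Actions

We begin with a reduction that needs no hypothesis.

**Theorem 8** *For every sufficiently large $g$, End-of-Line instances of size $N$ reduce to finding an ε-BNE of a two-action party game on the $g\times g$ grid, with all densities in $[1/2,3/2]$. The construction time and $L/\epsilon$ are at most $2^{O(N/g)}(gN)^{O(1)}$, and a solution is recovered in polynomial time. The same holds on any fixed graph with a $g\times g$ grid minor, up to a constant factor depending on the graph.*

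**Proof** Let $\Gamma$ be the $g'\times g'$ grid, with $g'$ chosen below. Apply (G1) and Lemma 6. Draw the nodes belonging to each vertex of $\Gamma$ in their own unit square. Let arcs between neighboring squares pass through evenly spaced points of the common side. Each square contains $O(1)$ nodes, arcs and crossings.

Consider a crossing where $x$ arrives from the upper left and $y$ from the upper right. Replace it by copies $x',y'$, a node $s=(x'+y')/2$, a copy $s'$ of $s$, and two output nodes. The lower left output computes $2s'-x'$ and the lower right computes $2s'-y'$. These equal $y$ and $x$ up to $O(\xi)$. The gadget is planar and has maximum degree three. Each arc meets $O(1)$ crossings, so the tolerance changes by a constant factor.

Each square now contains one of finitely many plane graphs of maximum degree three. Each can be redrawn along the lines of a sufficiently fine grid, keeping its boundary points fixed. So, for an absolute constant $K_0$, the network is a topological minor of the $K_0g'\times K_0g'$ grid. Take $g'=\lfloor g/K_0\rfloor$ and apply Lemma 7 with $D=1$. □

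**Theorem 9** *Assume Hypothesis A. There is $c>0$ such that every graph $G$ of sufficiently large treewidth $w$ satisfies $e_2(G)\ge c\,g(G)$, even for densities in $[1/2,3/2]$. Consequently:*

1. *For large $w$, $e_2(G)=\Theta(w)$ on planar graphs and on every class that excludes a fixed minor.*
2. *The exponent $e_2$ is bounded on a class of graphs if and only if the class has bounded treewidth.*

**Proof** By Theorem 8, an algorithm with exponent $e$ on $G$ solves End-of-Line in time $2^{O((e+1)N/g(G))}\mathrm{poly}(N)$. Hypothesis A forces $e+1=\Omega(\lambda\,g(G))$. The claims now follow from (G2) and Lemma 1. □

The weaker hypothesis gives nearly the same bound for algorithms that handle all grids.

**Theorem 10** *Assume Hypothesis B. For no constants $C\ge1$ and $0<\gamma<1$ can ε-BNE of two-action party games on $g\times g$ grids, with densities in $[1/2,3/2]$, be computed in time $2^{O(g^C)}(L/\epsilon)^{O(g^{1-\gamma})}$.*

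**Proof** Apply Theorem 8 with $g=\lceil N^{1/(2C)}\rceil$. Such an algorithm would solve End-of-Line in a time whose logarithm is $O(\sqrt N\log N+N^{1-\gamma/(2C)})$. □

### 4.2 Arbitrary Graphs

Grid minors can be much smaller than treewidth. One more action avoids nearly all of this loss.

**Theorem 11** *Assume Hypothesis A.*

1. *There is a constant $C'$ such that $e_3(G)\ge w/\log^{C'}w$ for every graph $G$ of sufficiently large treewidth $w$.*
2. *For every $\Delta$ there are $d$ and $c>0$ such that $e_d(G)\ge c\,w/\log w$ for every graph $G$ of maximum degree at most $\Delta$ and sufficiently large treewidth $w$.*

*In both cases the hard instances have densities at most 15 times the number of actions.*

**Proof** For part 1, let $\Gamma$ be a 3-regular expander on $k$ vertices. Its treewidth is $\Omega(k)$, so (G1) gives a layout of load $O(N\log k/k)$. The network of Lemma 6 has $O(k)$ nodes and arcs. By (G3), it is a minor of $G^{[2]}$ for a suitable $k=\Theta(w/\log^Cw)$. Since $G$ is fixed, the minor can be found by exhaustive search. Lemma 7 gives a three-action game with $L/\epsilon\le2^{O(N\log k/k)}$ for large $N$. As in Theorem 9, $e_3(G)=\Omega(k/\log k)$.

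For part 2, let $\Gamma$ be a component of $G$ with treewidth $w$, and apply (G1) and Lemma 6. Route each arc whose ends lie at the same vertex through a new copy node at a neighboring vertex. The network is then a subgraph of $G^{[D]}$ for some $D=O_\Delta(1)$. Lemma 7 gives a game with $L/\epsilon\le2^{O_\Delta(N\log w/w)}$ for large $N$, and the bound follows in the same way. □

### 4.3 Connection with PureProp

In all of these reductions we may decrease ε until $L\le1/\epsilon$. The lower bounds therefore hold in terms of $1/\epsilon$ alone.

On a grid, neighborhoods have at most five players. The node and arc consistency phases of PureProp then take time polynomial in $1/\epsilon$, with an exponent independent of the grid. Under Hypothesis A, its backtracking phase must take time $(1/\epsilon)^{\Omega(g)}$ in the worst case on the $g\times g$ grid. No change of heuristic, discretization or solver can avoid this total cost.

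The bounds also apply to the discrete-type games of [25]. Round each cost to a multiple of ε. An ε-BNE of the rounded game is an $O(d\epsilon)$-BNE of the original game, with each type playing as its rounded type does.

Some variation in the densities is necessary. If all densities in a two-action party game are exactly uniform, one can guess which attendance probabilities are $0$, $1$ or interior. An exact BNE is then found by solving at most $3^n$ linear programs.

## 5. CONCLUSION

Under Hypothesis A, the guaranteed existence of an equilibrium and the monotonicity of best responses save little over a general CSP on the same graph. Treewidth determines the exponent of the two-action party game up to a constant factor on planar graphs. It determines the exponent of the three-action game up to a polylogarithmic factor on all graphs.

Two gaps remain. With two actions on general graphs, our bound is only the size of the largest grid minor. On bounded-degree graphs, we lose the same factor $\log w$ that is lost in Marx's theorem.
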